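# Transmission eigenvalues of a disordered quantum dot: An exactly solvable non-isotropic Brownian motion of the $S$-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frahm and Pichard found all correlation functions of the transmission eigenvalues for Dyson's isotropic Brownian motion of the scattering matrix, started from the circular orthogonal ensemble. We solve this problem for a two-parameter family of Brownian motions whose increments are non-isotropic and depend on $S$. The family models a disordered dot with $K$ equivalent modes and length $t$, closed at one end and with two ideal point contacts at the other. For all channel numbers $M=N_1+N_2\le K$, all $t>0$ and all parameters for which the diffusion is non-degenerate, we obtain the joint distribution and all equal-time correlation functions as convergent series of determinants. Their coefficients are built from the exponentials of two explicit tridiagonal matrices. The earlier solution is the case $K=M$ without backscattering. For an infinitely long dot with $K=M$, the weak localization correction is reduced by the factor $(M\rho-\rho^M)/(M-1)$, where $\rho$ is an algebraic function of the two parameters.

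**Contents.** I. Introduction. II. Non-isotropic $S$-Brownian motion and COE to CUE crossover. III. Conductance and magnetic field. IV. Scope and limits of the solution. Appendices A–C.

## I. Introduction

A weak magnetic field changes the statistics of phase coherent transport through a quantum dot. If the dot is chaotic and has ideal leads, its scattering matrix passes from the circular orthogonal ensemble (COE) to the circular unitary ensemble (CUE), and the transmission eigenvalues are known at both ends [1]. The intermediate regime is harder, particularly when the dot is too long for an electron to explore it ergodically.

Frahm and Pichard [2] described the crossover by Dyson's Brownian motion on the unitary group, a model also proposed by Rau [3]. For two equal leads they expressed every correlation function of the transmission eigenvalues as a quaternion determinant. Kumar and Pandey extended this to unequal leads and to the conductance distribution [4], and the same motion has recently been applied to coupled dots [5].

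For the zero-dimensional Hamiltonian model, published results include the exact mean conductance [6] and the distribution of an off-diagonal element of $S$ to first order in the symmetry breaking [7]. For disordered wires, Beenakker and Rejaei solved the pure unitary class by a mapping to free fermions [8]; see also Ref. [9] for a fermionization of a matrix Riccati equation. The crossover in wires has been studied by approximate methods [10]. We know of no published exact transmission eigenvalue correlations in the crossover for a dot with internal diffusion and localization.

At the end of Ref. [2], two assumptions are singled out as the ones to be relaxed: the increment of $S$ is independent of $S$, and it is isotropic. We remove both by adding backscattering. We also allow the contacts to be narrower than the dot. The solution rests on the fact that the eigenphases of $S\bar S$ remain free fermions when backscattering is present.

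The paper has two main parts. Section II states and proves the exact solution. Section III deduces the mean and variance of the conductance and several closed forms. Section IV discusses what is not covered. Three calculations are given in the appendices.

## II. Non-isotropic $S$-Brownian motion and COE to CUE crossover

### A. Model and main result

Let $S(t)\in U(K)$ solve the Stratonovich equation

$$dS=iS\,dH+dB-S\,dB^\dagger S,\qquad S(0)\sim\text{COE}.\tag{2.1}$$

Here $H$ is a Hermitian and $B$ a complex matrix Brownian motion, independent of each other and of $S(0)$. We take $\langle dB_{ik}dB_{i'k'}\rangle=0$ and

$$\langle dH_{ik}dH_{i'k'}\rangle=(D-2\gamma)\,\delta_{ik'}\delta_{ki'}\,dt,\qquad
\langle dB_{ik}d\bar B_{i'k'}\rangle=(\gamma\,\delta_{ii'}\delta_{kk'}+\kappa\,\delta_{ik'}\delta_{ki'})\,dt,$$

with $|\kappa|\le\gamma\le D/2$. Equation (2.1) is the composition rule for adding a thin slice with reflection matrix $dB$ in front of a closed cavity, so $t$ is a length. For $\gamma=\kappa$ the matrix $B$ is symmetric, as it is for impurity scattering, and $H$ breaks time-reversal symmetry.

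Write the increment as $S\to Se^{-i\delta X}$. For a Hermitian test matrix $Y$,

$$\langle(\operatorname{tr}Y\delta X)^2\rangle=\big[D\operatorname{tr}Y^2+2\kappa\operatorname{tr}(YS^\dagger Y^TS^T)\big]\,\delta t .\tag{2.2}$$

Dyson's motion is the case $\kappa=0$. We assume throughout that $D>2|\kappa|$. The diffusion is then elliptic, so $S(t)$ has a smooth density for $t>0$ and converges to a unique stationary law, which we label $t=\infty$.

The contacts carry $1\le N_1\le N_2$ channels. Put $N=N_1$, $\alpha=N_2-N_1$ and $M=N_1+N_2\le K$. The other $m=K-M$ channels are closed by a mirror, as in stub models [11]. The $M\times M$ scattering matrix of the dot is therefore

$$\hat S=S_{11}+S_{12}(1-S_{22})^{-1}S_{21}.\tag{2.3}$$

The transmission eigenvalues $T_1,\dots,T_N$ are the eigenvalues of $1-rr^\dagger$, where $r$ is the upper left $N\times N$ block of $\hat S$.

The solution is expressed through matrices with rows $a\ge0$ and columns $0\le b\le K-1$. We also label these by

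$$p=j+1+a,\qquad q=j-b,\qquad\text{where } j=(K-1)/2 .$$

Define

$$v^{[x]}_{ab}=\frac{x^{p-q}}{p-q}-\frac{x^{p+q}}{p+q},\qquad h^{(K)}_{ab}=\frac{(K+a)!}{a!\,b!\,(K-1-b)!}.\tag{2.4}$$

Let $J$ be the symmetric tridiagonal matrix on $l\in j+\mathbb Z$ with

$$J_{ll}=Dl^2,\qquad J_{l,l+1}=\kappa\,[\,j(j+1)-l(l+1)\,].\tag{2.5}$$

Let $J_+$ be its block $l>j$, acting on $\ell^2$, and $J_-$ its finite block $|l|\le j$. Let $\rho$ be the root in $(-1,1)$ of $\kappa(1+\rho^2)=D\rho$. We set

$$v(t)=v^{[\rho]}+e^{-tJ_+}\big(v^{[1]}-v^{[\rho]}\big)e^{tJ_-},\qquad v(\infty)=v^{[\rho]}.\tag{2.6}$$

If $m=0$, put $\hat v=v(t)$. Otherwise put, for $0\le b\le M-1$,

$$\hat v_{ab}=h^{(M)}_{ab}\sum_{i=0}^\infty\sum_{k=0}^m\binom{i+m-1}{i}\binom mk\frac{v_{a+i,b+k}(t)}{h^{(K)}_{a+i,b+k}}.\tag{2.7}$$

A partition $\mu$ with $d$ diagonal boxes is said to have rank $d$. Its Frobenius coordinates are $a_i=\mu_i-i$ and $b_i=\mu'_i-i$ for $i\le d$, where $\mu'$ is the transposed partition. For $\mu$ with at most $N$ parts, let

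$$f_\mu=\frac{\det[\hat v_{a_ib_k}]_{i,k\le d}}{\det\Big[\dfrac1{a_i+b_k+1}-\dfrac1{a_i+M-b_k}\Big]_{i,k\le d}},\qquad f_\emptyset=1.\tag{2.8}$$

The denominator is positive, as shown in Sec. II E. Finally, in terms of Jacobi polynomials, let

$$u_k(T)=T^{\alpha/2}P^{(\alpha,0)}_k(1-2T),\qquad \tilde u_k=(2k+\alpha+1)u_k,\qquad \mathcal K(T,T')=\sum_{k<N}u_k(T)\tilde u_k(T').$$

These satisfy $\int_0^1u_k\tilde u_{k'}\,dT=\delta_{kk'}$.

**Theorem.** *Let $D>2|\kappa|$, $N_1+N_2\le K$ and $0<t\le\infty$. The joint density of the transmission eigenvalues on $[0,1]^N$ is*

$$\mathcal P(T;t)=\frac1{N!}\det[\tilde u_{N-i}(T_k)]\ \sum_\mu f_\mu\det[u_{\mu_i+N-i}(T_k)],\tag{2.9}$$

*where $\mu$ runs over partitions with at most $N$ parts. For $1\le s\le N$, the correlation function $R_s=\frac{N!}{(N-s)!}\int\mathcal P\,dT_{s+1}\cdots dT_N$ involves only those of rank $d\le s$:*

$$R_s(T_1,\dots,T_s)=\sum_{\mu:\ d\le s}(-1)^{d+b_1+\dots+b_d}\,f_\mu\,
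\det\begin{pmatrix}\mathcal K(T_x,T_y)&u_{N+a_k}(T_x)\\ \tilde u_{N-1-b_i}(T_y)&0\end{pmatrix}.\tag{2.10}$$

*Here $x,y\le s$ and $i,k\le d$. Both series converge absolutely and uniformly in the $T_k$.*

Write $w_{ab}$ for $f_\mu$ when $\mu=(a|b)$ has rank one. The eigenvalue density is then

$$R_1(T)=\mathcal K(T,T)+\sum_{a\ge0}\sum_{b<N}(-1)^b\,w_{ab}\,u_{N+a}(T)\,\tilde u_{N-1-b}(T).\tag{2.11}$$

If $\kappa=0$ and $K=M$, then $\rho=0$ and $J$ is diagonal, so $f_\mu=\prod_ie^{-Dt(p_i^2-q_i^2)}$. In that case (2.10) is the expansion of the quaternion determinants of Refs. [2,4]. For $D=4$ and $N_1=N_2$, Eq. (2.11) is term by term the density of Ref. [2].

The rest of this section proves the theorem.

### B. Twisted characters

Call a function or measure on $U(K)$ *invariant* if it is unchanged by all maps $S\to USU^T$ with $U$ unitary. The COE is the invariant law on the orbit of $S=1$. These maps preserve (2.1) if we also let $B\to UBU^T$ and $H\to\bar UHU^T$. Hence the laws of $S(t)$ and $\hat S$ are invariant.

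By Wigner's normal form [12], the orbits are labelled by the spectrum of $\Omega=S\bar S$. It consists of $n=\lfloor K/2\rfloor$ pairs $e^{\pm i\theta_k}$, together with an eigenvalue $1$ if $K$ is odd. The COE corresponds to $\theta=0$.

Put $c_l(\theta)=\cos l\theta$ for even $K$ and $c_l(\theta)=\sin l\theta$ for odd $K$. For $\mu$ with at most $n$ parts, let $l^0_i=j+1-i$, $l_i=l^0_i+\mu_i$ and

$$\chi_\mu(S)=\frac{\det[c_{l_i}(\theta_k)]}{\Delta(\theta)},\qquad \Delta(\theta)=\det[c_{l^0_i}(\theta_k)].\tag{2.12}$$

Let $\pi_\mu$ be the representation of $U(K)$ with highest weight $[\mu]=(\mu_1,\mu_2,\dots,-\mu_2,-\mu_1)$. Jantzen's twisted character formula [13] states that

$$\chi_\mu(S)=\operatorname{tr}\big(\pi_\mu(S)\Theta_\mu\big),\tag{2.13}$$

where $\Theta_\mu$ is unitary, satisfies $\Theta_\mu\pi_\mu(U)\Theta_\mu^{-1}=\pi_\mu(\bar U)$, and has a suitably chosen phase.

To match (2.13) with the usual statement, take $S$ to be $\operatorname{diag}(z_1,z_2,\dots,z_2^{-1},z_1^{-1})$ times the antidiagonal matrix with alternating signs. The numerator of the twisted Weyl formula is then $\det[z_k^{2l_i}-z_k^{-2l_i}]$, and $e^{i\theta_k}=(-1)^{K-1}z_k^2$.

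The $\chi_\mu$ span the symmetric polynomials in the $\cos\theta_k$. For $\mu\neq\emptyset$ they have mean zero both under Haar measure $dS$ and under $\Delta^2d\theta$. Thus $dS$ induces the density $\propto\Delta^2$, and the $\chi_\mu$ form an orthonormal basis of invariant functions.

From (2.12), $\chi_\mu(1)=\prod_{i<k}(l_i^2-l_k^2)/((l_i^0)^2-(l_k^0)^2)$, with an extra factor $\prod_il_i/l_i^0$ for odd $K$. Weyl's dimension formula gives

$$\dim\pi_\mu=\chi_\mu(1)^2\prod_i\frac{l_i}{l_i^0},\qquad|\chi_\mu|\le\chi_\mu(1)\prod_i\frac{l_i}{l_i^0}.\tag{2.14}$$

The inequality holds because $\chi_\mu$ is a character of $Sp(2n)$ for odd $K$. For even $K$ it is, up to sign, a character of $SO(2n+1)$ in the angles $\pi-\theta_k$.

We shall twice use a determinant identity of Giambelli type (compare Ref. [14]). If vectors $y_0,y_1,\dots$ satisfy $y_{n+a}=\sum_{b<n}(-1)^bz_{ab}\,y_{n-1-b}$, then

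$$y_{\mu_1+n-1}\wedge\dots\wedge y_{\mu_n}=\det[z_{a_ib_k}]\ y_{n-1}\wedge\dots\wedge y_0 .\tag{2.15}$$

Indeed, the indices on the left arise from those on the right by replacing $n-1-b_i$ with $n+a_i$. Reordering them costs the sign $(-1)^{\sum b_i}$.

### C. Free fermion solution

We show that

$$\langle\chi_\mu(S(t))\rangle=h^{(K)}_\mu\det[v_{a_ib_k}(t)],\qquad h^{(K)}_\mu=\prod_ih^{(K)}_{a_ib_i}.\tag{2.16}$$

Appendix A proves that the motion is reversible with respect to

$$\omega(S)\,dS,\qquad\omega(S)=\det(1-\rho S\bar S)^{-K},\tag{2.17}$$

and that its generator acts on smooth functions of the traces $\operatorname{tr}\Omega^k$ by

$$\mathcal LF=\sum_k\frac{\sigma(\theta_k)^K}{\Delta^2}\,\partial_k\Big(\Delta^2\sigma(\theta_k)^{1-K}\partial_kF\Big),\qquad\sigma(\theta)=D-2\kappa\cos\theta.\tag{2.18}$$

Introduce the one-particle operator $A=\sigma\partial_\theta^2-2j\sigma'\partial_\theta+2\kappa j^2\cos\theta$. Direct substitution gives

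$$Ac_l=-Dl^2c_l+\kappa(l-j)^2c_{l+1}+\kappa(l+j)^2c_{l-1}.\tag{2.19}$$

So $A$ preserves the $n$-dimensional space $V$ spanned by the $c_q$ with $|q|\le j$. It follows that $\sum_kA_k\Delta=E_0\Delta$, where $E_0=\operatorname{tr}A|_V$. Equation (2.18) now becomes

$$\Delta\,\mathcal LF=\Big(\sum_kA_k-E_0\Big)(\Delta F).$$

The equation $\partial_tF_t=\mathcal LF_t$ with $F_0=\chi_\mu$ is therefore solved by

$$F_t=e^{-E_0t}\det[(e^{tA}c_{l_i})(\theta_k)]/\Delta(\theta).$$

Since $\sigma>0$, the function $e^{tA}c_l$ is smooth. It has the parity and the (anti)periodicity of $c_l$. Dividing it by $\cos(\theta/2)$ for even $K$, or by $\sin\theta$ for odd $K$, gives a smooth function of $\cos\theta$. By divided differences, $F_t$ is a smooth symmetric function of the $\cos\theta_k$. It is therefore a smooth function of $t$ and the power sums [15], and so is smooth on $U(K)$. Itô's formula gives $\langle\chi_\mu(S(t))\rangle=F_t|_{\theta=0}$.

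The value of $\det[g_i(\theta_k)]/\Delta$ at $\theta=0$ depends only on the Taylor coefficients of the $g_i$ of order less than $K$. Let $\Pi_0g$ be the element of $V$ that shares these coefficients with $g$, and put

$$\Pi_t=e^{-tA|_V}\,\Pi_0\,e^{tA}.$$

This is a projection onto $V$. The average $\langle\chi_\mu\rangle$ is the determinant of the vectors $\Pi_tc_{l_i}$ in the basis $c_{l_i^0}$.

For the moment, *define* $v(t)$ as the matrix, odd under $q\to-q$, for which

$$\Pi_tc_p=\tfrac12\sum_{b=0}^{K-1}(-1)^bh^{(K)}_{ab}\,v_{ab}(t)\,c_q .\tag{2.20}$$

Since $h_{ab}^{(K)}$ is a function of $a$ times a function of $b$, Eq. (2.15) gives (2.16). It remains to identify $v(t)$ with (2.6).

By Lagrange interpolation at the nodes $q=-j,\dots,j$, the functions $e^{ip\theta}$ and $\sum_b(-1)^bh^{(K)}_{ab}e^{iq\theta}/(p-q)$ agree up to order $\theta^{K-1}$. Hence $v(0)=v^{[1]}$.

Next insert (2.19) and (2.20) into $\dot\Pi_t=\Pi_tA-A\Pi_t$, and use

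$$\frac{h_{a+1,b}}{h_{ab}}=\frac{p+j+1}{p-j},\qquad\frac{h_{a,b+1}}{h_{ab}}=\frac{j+q}{j-q+1}.$$

The result, entry by entry, is

$$\dot v_{ab}=(-J_+v+vJ_-)_{ab}+\kappa K\,\delta_{a0}(\delta_{b0}-\delta_{b,K-1}).\tag{2.21}$$

The source term comes from the contribution $\kappa K^2c_j$ to $Ac_{j+1}$, because $h_{00}=K$.

Consider $y_{ab}=\rho^{p-q}/(p-q)$. The identity $p(p\pm1)-q(q\mp1)=(p+q)(p-q\pm1)$ gives

$$(-J_+y+yJ_-)_{ab}+\kappa K\delta_{a0}\delta_{b0}=(p+q)\,\rho^{p-q-1}\big[\kappa(1+\rho^2)-D\rho\big]=0 .$$

Antisymmetrizing in $q$ shows that $v^{[\rho]}$ is a stationary solution of (2.21).

The off-diagonal part of $J_+$ is bounded relative to the diagonal, with relative bound $2|\kappa|/D<1$. By the Kato–Rellich theorem, $J_+$ is self-adjoint with compact resolvent, and finite sequences form a core. By (2.14) and (2.16), $|v_{ab}(t)|\le2p/(p^2-q^2)$. Thus $v(t)-v^{[\rho]}$ is an $\ell^2$-bounded weak solution of the homogeneous equation. Pairing it with the eigenvectors of $J_+$ proves (2.6).

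Finally, in each block $|J_{l-1,l}|+|J_{l,l+1}|=2|\kappa|\,|l^2-j(j+1)|$. Bounding the quadratic forms by these row sums gives

$$J_+\ge(D-2|\kappa|)(j+1)^2+2|\kappa|j(j+1),\qquad J_-\le(D-2|\kappa|)j^2+2|\kappa|j(j+1).$$

The second term of (2.6) is therefore $O(e^{-(D-2|\kappa|)Kt})$, and (2.16) also holds at $t=\infty$.

### D. Point contacts

Equation (2.3) says that $(1-\hat S)^{-1}$ is a corner of $(1-S)^{-1}$. We may therefore close the channels one at a time. Let $S'\in U(K-1)$ be the result of closing the last one.

Write $\nu\prec\mu$ if $\mu_1\ge\nu_1\ge\mu_2\ge\nu_2\ge\cdots$. Appendix B shows that $S'$ has a smooth density whenever $S$ does, and that

$$\int\chi_\mu(S)\chi_\nu(S')\,dS=\begin{cases}\big(h^{(K-1)}_\nu/h^{(K)}_\mu\big)^2&\text{if }\nu\prec\mu\text{ and the ranks are equal},\\ 0&\text{otherwise.}\end{cases}\tag{2.22}$$

Expand the density of $S$ as $\sum_\mu\langle\chi_\mu\rangle\chi_\mu$ and use (2.16). For $\nu=(a|b)$ this gives

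$$\langle\chi_\nu(S')\rangle=\big(h_\nu^{(K-1)}\big)^2\sum_{a',b'}\det\big[v_{a'_ib'_k}/h^{(K)}_{a'_ib'_k}\big].$$

The sum is over $a_i\le a_i'<a_{i-1}$, with $a_0=\infty$, and over $b'_k\in\{b_k,b_k+1\}$. Choices of $b'$ that do not give an allowed partition contribute zero: either two columns coincide, or $K$ is odd and one column has $q=0$.

Sum inside the determinant, and add to each row all the preceding ones. We recover (2.16) in dimension $K-1$, with the matrix $v'$ given by

$$\frac{v'_{ab}}{h^{(K-1)}_{ab}}=\sum_{a'\ge a}\Bigg(\frac{v_{a'b}}{h^{(K)}_{a'b}}+\frac{v_{a',b+1}}{h^{(K)}_{a',b+1}}\Bigg).$$

These sums converge absolutely by (2.14), and $v'$ is again odd under reversal of its columns. After $m$ steps we reach (2.7), so

$$\langle\chi_\mu(\hat S)\rangle=h^{(M)}_\mu\det[\hat v_{a_ib_k}].\tag{2.23}$$

### E. Joint distribution and correlation functions

We now work in dimension $M$. Equation (2.16) at $t=0$ shows that the denominator of (2.8) equals $\chi_\mu(1)/h_\mu^{(M)}>0$. Hence $f_\mu=\langle\chi_\mu(\hat S)\rangle/\chi_\mu(1)$.

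Functions of the $T_k$ are the functions on $U(M)$ that are bi-invariant under $U(N_1)\times U(N_2)$. We use the classical description of this space [16]. The representations with a fixed unit vector $e$ are the $\pi_\mu$ with at most $N$ parts, and $e$ is unique up to phase. The spherical functions $\phi_\mu(S)=(e,\pi_\mu(S)e)$ satisfy

$$\sqrt{\dim\pi_\mu}\;\phi_\mu=\prod_i\Big(\frac{l_i}{l_i^0}\Big)^{1/2}\,\frac{\det[u_{\mu_i+N-i}(T_k)]}{\det[u_{N-i}(T_k)]}.\tag{2.24}$$

By (2.14), $\chi_\mu(1)\phi_\mu$ is exactly the ratio of determinants in (2.24). Appendix C proves that

$$\int\phi_\mu(USU^T)\,dU=\chi_\mu(S)/\dim\pi_\mu .\tag{2.25}$$

The law of $\hat S$ is invariant. The density of the $T_k$ relative to their CUE law is therefore

$$\sum_\mu\dim\pi_\mu\,\langle\phi_\mu\rangle\,\phi_\mu=\sum_\mu f_\mu\,\chi_\mu(1)\,\phi_\mu .$$

The CUE law is $\det[\tilde u_{N-i}(T_k)]\det[u_{N-i}(T_k)]/N!$ [1], and (2.9) follows. Since $\hat S$ has a smooth density, $f_\mu$ decays faster than any power of $|\mu|$. This gives the stated convergence.

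To integrate (2.9), let $z_{ab}$, with $b<N$, be an arbitrary finitely supported array. Put $U_b=u_{N-1-b}+(-1)^b\sum_az_{ab}u_{N+a}$. By Cauchy–Binet and (2.15),

$$\det[U_{i-1}(T_k)]=\sum_\mu\det[z_{a_ib_k}]\,\det[u_{\mu_i+N-i}(T_k)].$$

The $U_b$ are biorthogonal to the $\tilde u_{N-1-b}$. If we replace $f_\mu$ by $\det[z_{a_ib_k}]$ in (2.9), the usual integration lemma for reproducing kernels thus gives the $s$-point function

$$\det\Big[\mathcal K(T_x,T_y)+\sum_{a,b}(-1)^bz_{ab}\,u_{N+a}(T_x)\,\tilde u_{N-1-b}(T_y)\Big]_{x,y\le s}.$$

Expanding in minors of $z$ gives (2.10) with the same replacement. The minors are linearly independent polynomials in $z$, so the identity holds for each $\mu$ separately. Multiplying by $f_\mu$ and summing proves the theorem. ∎

## III. Conductance and magnetic field

### A. Average and variance

Let $g=\sum_kT_k$ and $G=N_1N_2/[M(M+1)]$. Then

$$\langle g\rangle=\frac{N_1N_2}M-G\,w_{00},\tag{3.1}$$

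$$\operatorname{var}g=G\bigg[\frac{N_1N_2}{M(M-1)}+\frac{(N_1+1)(N_2+1)}{(M+2)(M+3)}w_{10}+\frac{(N_1-1)(N_2-1)}{(M-1)(M-2)}w_{01}+\frac{2\alpha^2w_{00}}{M(M^2-4)}-Gw_{00}^2\bigg].\tag{3.2}$$

The third term is omitted if $N_1=1$, and the fourth if $\alpha=0$.

To derive these, note that multiplication by $T$ is tridiagonal on the normalized $u_k$. Its off-diagonal entries $-\xi_k$ and diagonal entries $\eta_k$ are

$$\xi_k=\frac{k(k+\alpha)}{(2k+\alpha)\sqrt{(2k+\alpha)^2-1}},\qquad\eta_k=\frac12+\frac{\alpha^2}{2(2k+\alpha)(2k+\alpha+2)},$$

with $\xi_0=0$, and $\eta_0=1/2$ if $\alpha=0$. Denote the function (2.24) by $\Phi_\mu$. Then $g-N_1N_2/M=-\xi_N\Phi_{(1)}$, and its square is

$$\xi_N\big[\xi_N+\xi_{N+1}\Phi_{(2)}+\xi_{N-1}\Phi_{(1,1)}+(\eta_{N-1}-\eta_N)\Phi_{(1)}\big].$$

Averaging with $\langle\Phi_\mu\rangle=f_\mu\prod_i(l_i^0/l_i)^{1/2}$ gives (3.1) and (3.2). For $\kappa=0$ and $K=M$ they reduce to the formulas of Refs. [2,4].

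### B. Long dots

At $t=\infty$ the matrix $S$ has the law (2.17). If moreover $K=M$, then

$$w_{ab}=\frac{(a+M-b)\,\rho^{a+b+1}-(a+b+1)\,\rho^{a+M-b}}{M-1-2b},\tag{3.3}$$

and in particular

$$\langle g\rangle=\frac{N_1N_2}{M}-\frac{N_1N_2}{M(M+1)}\,\frac{M\rho-\rho^M}{M-1}.\tag{3.4}$$

For $N_1=N_2=1$, the generating function of the Legendre polynomials sums (2.11) to

$$\mathcal P(T;\infty)=(1+\rho)\,\frac{(1-\rho)^2+2\rho T}{[(1-\rho)^2+4\rho T]^{3/2}}.\tag{3.5}$$

This tends to the COE density $1/(2\sqrt T)$ as $\rho\to1$ and is uniform at $\rho=0$.

For $\rho\ne0$, the coefficient $w_{a0}$ in (3.3) behaves like a nonzero multiple of $a\rho^a$ at large $a$. For Dyson's motion at a positive time its decay is Gaussian in $a$. No choice of the time in Ref. [2] can therefore reproduce these distributions.

For impurity backscattering one expects $D-2\kappa$ to be proportional to the square of the field. Then $1-\rho$ is proportional to the modulus of a weak field. With $\rho=e^{-y/M}$ and $y>0$, Eq. (3.3) gives

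$$\lim_{M\to\infty}M(1-w_{00})=y-1+e^{-y}.\tag{3.6}$$

The line shape is thus a cusp whose tip is rounded on the scale $y\sim1$.

For narrow contacts on a wide and infinitely long dot, fix $M$ and $y>0$, put $\rho=e^{-y/K}$, and let $K\to\infty$. Then

$$w_{00}\to\frac{M^2}{M-1}\int_0^1du\int_0^\infty dz\ \frac{(1-u)^{M-1}-u^{M-1}}{(1+z)^{M+1}}\ \frac{e^{-y(u+z)}}{u+z}.\tag{3.7}$$

Indeed, $w_{00}=M\hat v_{00}/(M-1)$, and the coefficient of $v_{ik}$ in $\hat v_{00}$ is

$$Mm\,\frac{(i+m-1)!\,(K-1-k)!}{(i+K)!\,(m-k)!}\sim\frac MK\,\frac{(1-u)^{M-1}}{(1+z)^{M+1}},\qquad i=Kz,\quad k=Ku.$$

This coefficient is uniformly $O(K^{-1}(1+z)^{-M-1})$, and $1/(u+z)$ is locally integrable. The sum (2.7) therefore converges as a Riemann sum. The substitution $u\to1-u$ in the second term of $v^{[\rho]}$ gives (3.7).

### C. Many channels at finite length

Let $K=M\to\infty$ with $D>2|\kappa|$ fixed. Then, uniformly in $t$,

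$$w_{00}(t)=W(t)+O(1/M),\qquad W=\frac{\rho+\epsilon}{1+\rho\epsilon},\qquad\epsilon=e^{-Mt\sqrt{D^2-4\kappa^2}}.\tag{3.8}$$

For $\kappa=0$ this is the exponential of Ref. [2].

To prove it, let $\chi=\chi_{(1)}=\operatorname{tr}\Omega-1$ and $M\ge4$. From $2c_l\cos\theta=c_{l+1}+c_{l-1}$ we get $\chi^2=1+\chi_{(2)}+\chi_{(1,1)}$. Equation (2.19) then yields

$$\mathcal L\chi=-DM\chi+\kappa(M^2-1+\chi^2).$$

The function $W$ solves $\dot W=M[\kappa(1+W^2)-DW]$ with $W(0)=1$, and $|W|\le1$.

The variable $x=\chi/M$ starts at $1-1/M$ and satisfies $|x|\le1+1/M$. By (2.18), its quadratic variation grows at rate at most $8D/M$. For large $M$, Itô's formula gives

$$\frac{d}{dt}\langle(x-W)^2\rangle\le-(D-2|\kappa|)M\,\langle(x-W)^2\rangle+O(1/M).$$

Hence $\langle(x-W)^2\rangle=O(M^{-2})$ for all $t$. Since $w_{00}=\langle\chi\rangle/(M-1)$, Eq. (3.8) follows.

## IV. Scope and limits of the solution

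The theorem extends the equal-time solution of Refs. [2,4] by two parameters, the backscattering $\kappa$ and the width $K$. It involves no expansion in the channel number, the length or the symmetry breaking. For $\gamma=\kappa>0$, the mean free path is of order $1/(K\kappa)$ and the localization length is of order $1/\kappa$. One formula thus covers ballistic, diffusive and localized dots.

There are four limitations.

1. Equation (2.1) treats all modes as equivalent, as does the scaling theory of wires [1]. We have not derived it, or the relation of $D-2\kappa$ to the flux, from a microscopic Hamiltonian.
2. Both contacts are ideal and sit at the same end. The transmission from one end of a wire to the other is not computed.
3. In general, (2.10) is a series of determinants with at most $2s$ summation indices. We do not claim that it is a single quaternion determinant.
4. Reference [2] also gives a two-time correlation function. We have not extended it, since our method uses only the invariant one-time law.

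## Appendix A: Stationary law and radial generator

Let $X=iSH+B-SB^\dagger S$ be the Gaussian vector field formed from the increments over unit time, so that $\mathcal L=\frac12\langle X^2\rangle$. In this appendix, brackets denote the average over $H$ and $B$. For any matrix $C$, the covariances give

$$\langle\operatorname{tr}(CX)\,X\rangle=-D\,SCS-\kappa\,(SC^TS+S^TC^TS^T).\tag{A1}$$

Unitarity implies $S^T=\Omega^{-1}S$ and $(S^{-1}\Omega^k)^T=S^{-1}\Omega^{1-k}$. Using also $\bar X=-\bar SX^T\bar S$, the derivative of a trace along $X$ is

$$X\operatorname{tr}\Omega^k=k\operatorname{tr}\big[S^{-1}(\Omega^k-\Omega^{-k})X\big].\tag{A2}$$

If $C=S^{-1}\varphi(\Omega)$ with $\varphi(1/z)=-\varphi(z)$, then $C^T=-S^{-1}\Omega\varphi(\Omega)$. Equation (A1) becomes

$$\langle\operatorname{tr}(CX)\,X\rangle=-(D-\kappa\Omega-\kappa\Omega^{-1})\,\varphi(\Omega)\,S.\tag{A3}$$

Now $\ln\omega=K\sum_{k\ge1}\rho^k\operatorname{tr}\Omega^k/k$. By (A2) and the equation for $\rho$, its derivative along $X$ corresponds to

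$$\varphi(z)=\frac{K\kappa\,(z-z^{-1})}{D-\kappa z-\kappa z^{-1}}.$$

Therefore $\langle(X\ln\omega)X\rangle=-K\kappa(\Omega-\Omega^{-1})S$.

Next we compute the divergence of $X$ with respect to Haar measure. Under $S\to Se^{Y}$, the matrix $S^\dagger X$ changes to first order by $-YS^\dagger B-B^\dagger SY$. The trace of this linear map of $Y$ is $\operatorname{div}X=-K\operatorname{tr}(S^\dagger B+B^\dagger S)$. Since $\langle\operatorname{tr}(B^\dagger S)B\rangle=\gamma S+\kappa S^T$, we find

$$\langle(\operatorname{div}X)X\rangle=K\kappa(\Omega-\Omega^{-1})S.$$

The two averages cancel. Integration by parts then gives, for smooth $F$ and $F'$,

$$\int(\mathcal LF)F'\,\omega\,dS=-\tfrac12\int\langle XF\cdot XF'\rangle\,\omega\,dS .$$

This proves reversibility.

For traces of powers of $\Omega$, and hence for smooth functions of them, (A2) and (A3) give $\frac12\langle XF\cdot XF'\rangle=\sum_k\sigma(\theta_k)\partial_kF\,\partial_kF'$. The measure $\omega\,dS$ induces the density $\propto\Delta^2\prod_k\sigma(\theta_k)^{-K}$. Since $\mathcal LF$ is invariant, an integration by parts in $\theta$ proves (2.18).

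## Appendix B: Closing one channel

The map $S\to S'$ is Neretin's projection [17]. We use the associated factorization [18]

$$S=Q\,(S'\oplus1),\qquad Q=1-\frac{(e_K-Se_K)(e_K-Se_K)^\dagger}{1-\bar S_{KK}}.$$

Under Haar measure, $S'$ is Haar distributed and independent of $Q$. The law of $Q$ is invariant under conjugation by $U(K-1)$. A density $P(S)$ is mapped to $\langle P(Q(S'\oplus1))\rangle_Q$, so smoothness is preserved.

Consider the representation of highest weight $\lambda$. Its restriction to $U(K-1)$ contains each interlacing weight $\lambda'$ once. The average of $Q$ in this representation therefore acts on the component $\lambda'$ as a scalar $\Lambda_{\lambda\lambda'}$.

**Reduction to the scalars $\Lambda$.** The operator $\Theta_\mu$ maps each component of $[\mu]$ to its dual. Only the self-dual components $[\nu]$, with $\nu\prec\mu$, contribute to the trace (2.13). On each of them $\Theta_\mu$ is a multiple of $\Theta_\nu$. All these multiples equal one, because

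$$\chi_\mu(S'\oplus1)=\sum_{\nu\prec\mu}\chi_\nu(S').$$

To check this identity, subtract consecutive rows in (2.12) and use

$$\sin l\theta-\sin l'\theta=2\sin\tfrac\theta2\sum_k\cos k\theta,\qquad\cos l\theta-\cos l'\theta=-2\sin\tfrac\theta2\sum_k\sin k\theta,$$

where $k=l'+\frac12,\dots,l-\frac12$. For odd $K$ set $l_{n+1}=0$; for even $K$ note that $\theta_n=0$.

It follows that the integral (2.22) equals $\Lambda_{[\mu][\nu]}$ if $\nu\prec\mu$, and vanishes otherwise.

**A determinant for $\Lambda$.** We compute $\Lambda$ from ordinary characters, since $s_\lambda\,dS$ is mapped to $\sum_{\lambda'}\Lambda_{\lambda\lambda'}s_{\lambda'}\,dS'$.

Let $e^{i\phi_k}$ and $e^{i\psi_k}$ be the eigenvalues of $S$ and $S'$, with angles ordered in $(0,2\pi)$. The Hermitian matrix $i(1+S)(1-S)^{-1}$ has eigenvalues $x_k=-\cot(\phi_k/2)$, and its corner has eigenvalues $y_k=-\cot(\psi_k/2)$. For a conjugation-invariant measure, the conditional density of $y$ given $x$ is $(K-1)!\prod_{i<k}(y_k-y_i)/\prod_{i<k}(x_k-x_i)$ on the interlacing set [19].

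Put $L_i=\lambda_i+\frac{K+1}2-i$ and $L'_i=\lambda'_i+\frac K2-i$. Weyl's integration formula and integration over the $\phi_k$ give

$$\sum_{\lambda'}\Lambda_{\lambda\lambda'}\det[e^{iL'_i\psi_k}]\ \propto\ \prod_{k<K}\sin^{-K}\frac{\psi_k}2\ \det\Big[\int_0^{\psi_k}e^{iL_i\phi}\sin^{K-1}\frac\phi2\,d\phi\Big]_{i,k\le K}.\tag{B1}$$

Here $\psi_K=2\pi$, and the constant does not depend on $\lambda$.

Define $\mathcal Dg=2\sin^{1-K}(\phi/2)\,\partial_\phi[\sin^K(\phi/2)\,g]$. This operator is bidiagonal:

$$\mathcal De^{iL'\phi}=\big(\tfrac K2+L'\big)e^{i(L'+1/2)\phi}+\big(\tfrac K2-L'\big)e^{i(L'-1/2)\phi}.$$

Restrict to a large window $|L|\le L_{\max}$, $|L'|\le L_{\max}-\frac12$. Then $\mathcal D$ is injective, and its range is the hyperplane on which the integral over $(0,2\pi)$ in (B1) vanishes. Adjoin a column $f_*$ outside this hyperplane, to obtain an invertible matrix $(\mathcal D,f_*)$.

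The right side of (B1) is alternating and multilinear in the functions $e^{iL_i\phi}$. It vanishes when all of them lie in the hyperplane. On $(\mathcal Dg_1,\dots,\mathcal Dg_{K-1},f_*)$ it is a constant times $\det[g_i(\psi_k)]$. Hence $\Lambda_{\lambda\lambda'}$ is proportional to a minor of $(\mathcal D,f_*)^{-1}$.

By Jacobi's complementary minor theorem, $\Lambda_{\lambda\lambda'}$ is a constant times $(-1)^{\sum\lambda_i+\sum\lambda'_i}$ times the minor of $\mathcal D$ on the *unoccupied* modes. For self-dual weights the sign is $+1$. The constant is fixed by $\Lambda_{00}=1$.

**Evaluation.** A minor of a bidiagonal matrix is the product of its diagonal entries. The positive unoccupied modes of $[\mu]$ and $[\nu]$ are $j+k-\mu'_k$ and $j-\frac12+k-\nu'_k$, for $k\ge1$. The negative modes are their mirror images and contribute the same product.

Let $c$ denote the content of a box, that is, its column index minus its row index. If $\mu_k'=\nu_k'$, the $k$-th entry divided by its value for empty partitions is

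$$\frac{K-1+k-\nu_k'}{K-1+k}=\prod_{\text{column }k\text{ of }\nu}\frac{K-1+c}{K+c}.$$

If $\mu'_k=\nu'_k+1$, there is an extra factor $-c/(K+c)$, where $c=k-1-\nu'_k$ is the content of the added box. Therefore

$$\Lambda_{[\mu][\nu]}=\Bigg(\frac{\prod_\nu(K-1+c)\ \prod_{\mu/\nu}c}{\prod_\mu(K+c)}\Bigg)^2 .$$

This vanishes if a diagonal box is added. Since $h_\mu^{(K)}=\prod_\mu(K+c)\big/\prod_{\mu,\,c\ne0}|c|$, Eq. (2.22) follows.

## Appendix C: Orbit average of a spherical function

We have $\pi_\mu(U^T)=\Theta_\mu\pi_\mu(U)^{-1}\Theta_\mu^{-1}$. Schur's lemma and (2.13) then give

$$\int\pi_\mu(USU^T)\,dU=\frac{\chi_\mu(S)}{\dim\pi_\mu}\,\Theta_\mu^{-1}.$$

So (2.25) follows once we show that $\Theta_\mu e=e$.

Let $\tau$ be the polynomial representation of highest weight $\mu$, written in an orthonormal basis in which real matrices are represented by real matrices. The action $Y\to\tau(U)Y\tau(U)^\dagger$ contains $\pi_\mu$ exactly once, as its highest component. Transposition of $Y$ intertwines this action with its complex conjugate. The trace of the map $Y\to\tau(S)Y^T\tau(S)^\dagger$ is the Schur polynomial $s_\mu(\Omega)$.

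The monomial $e^{i\sum\mu_k\theta_k}$ has coefficient one in both $s_\mu(\Omega)$ and $\chi_\mu$. It does not occur in the twisted character of any lower component. Hence transposition acts on the highest component as $\Theta_\mu$.

Let $E$ be the projector onto the first $N$ channels. The matrix $\tau(E)$ is symmetric and is fixed by $U(N_1)\times U(N_2)$. Its matrix coefficient is

$$\operatorname{tr}\big[\tau(E)\tau(S)\tau(E)\tau(S)^\dagger\big]=s_\mu(1-T_1,\dots,1-T_N).$$

By (2.24), each $\phi_\nu$ is a nonzero multiple of $s_\nu(T)$ plus terms of lower degree. The matrix coefficient therefore contains $\phi_\mu$. So the highest component of $\tau(E)$ is a nonzero multiple of $e$. It is symmetric, which means $\Theta_\mu e=e$.
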